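\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Var}{Var}

\title{Passivity of bilinear control systems on Banach spaces:\\ co-located outputs and a sharp smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bilinear systems on a Banach space whose control operators are defined on reflexive spaces and are $L^p$-admissible, $1<p<\infty$. Let $S$ be a Lyapunov function of the uncontrolled semigroup whose derivative has a concave modulus of continuity $\omega$ on bounded sets. We prove that if $\int_0^1(\tau\omega(\tau))^{1/p}\tau^{-2}\dd\tau<\infty$, then the co-located output exists almost everywhere along every mild solution, depends continuously on the data, and makes the system passive with storage function $S$. For every pair $(p,\omega)$ violating this condition we give a counterexample. We also show that the squared norm of $L^q(0,1)$, $1<q<\infty$, is a storage function for all such systems with a contractive semigroup exactly when $p<\min\{q,2\}$. For contractive semigroups on Hilbert spaces and $p\ge2$, a resolvent condition decides whether the energy is a storage function of the underlying linear system. For the resulting passive bilinear systems on Hilbert spaces, negative output feedback is globally well-posed, and we characterize when it stabilizes uniformly on bounded sets.
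\end{abstract}

\section{Introduction}

Passivity-based control rests on a simple principle. Suppose that a smooth function $S\ge0$ does not increase along the solutions of $\dot x=f(x)$ in $\RR^n$. By the chain rule, the system $\dot x=f(x)+g(x)u$ is then passive with storage function $S$ and co-located output $y=g(x)^*S'(x)$; see \cite{HM}. Passivity can thus be read off from the uncontrolled dynamics.

We ask when this principle holds for the infinite-dimensional bilinear systems
\begin{equation}\label{sys}\tag{$\Sigma$}
\dot x(t)=Ax(t)+B_1F(u_1(t),x(t))+B_2u_2(t),\qquad x(0)=x_0.
\end{equation}
Here $A$ generates a $C_0$-semigroup on a Banach space $X$, the map $F$ is bounded and bilinear, and $B_1,B_2$ are $L^p$-admissible control operators, which may be unbounded. The chain rule is not available, and it is not even clear that the output exists. Admissibility gives a meaning to $B_i^*$ along orbits of the \emph{adjoint} semigroup, but $S'(x(\cdot))$ is in general not such an orbit, even for zero input.

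Dahmani, Gernandt, Hosfeld, Reis and Tasci \cite{DGHRT} recently studied \eqref{sys}, building on \cite{HJS}. They prove passivity on Hilbert spaces in two cases: for dissipative $A$ with bounded control operators, and for self-adjoint $A\le0$ with control operators mapping into $X_{-1/2}$. They name passivity in Banach spaces and stabilizability as topics for future work. For linear systems on Hilbert spaces with a given output, passivity is well understood \cite{St,Re25}, and co-located outputs for essentially skew-adjoint generators are treated in \cite{CW}. For analytic semigroups that are exponentially stable and similar to contraction semigroups on a Hilbert space, quadratic Lyapunov functions compatible with $L^p$-admissible inputs, $p<2$, are constructed in \cite{MS}. Port-Hamiltonian systems on Banach spaces are discussed in \cite{Re21}. We are not aware of an earlier result that derives passivity from admissibility for a general contraction semigroup, even on a Hilbert space.

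Our main contribution is to determine exactly how smooth $S$ must be for the principle to hold for the whole class \eqref{sys}. Let $1<p<\infty$, let $B_1,B_2$ be defined on reflexive spaces, and let $\omega$ be a concave modulus of continuity. Theorems~\ref{thm:main} and~\ref{thm:sharp} show that every Lyapunov function of class $C^{1,\omega}$ is a storage function, for every such system, if and only if
\begin{equation}\label{D}\tag{D}
\int_0^1\frac{(\tau\omega(\tau))^{1/p}}{\tau^2}\dd\tau<\infty .
\end{equation}
For $\omega(\tau)=\tau^\alpha$ this means $p<1+\alpha$. The positive part requires no convexity of $S$ and no analyticity, normality or compactness of the semigroup. For $S=\frac12\|\cdot\|^2$ it ties passivity to the uniform smoothness of $X$, and Theorem~\ref{thm:geo} provides a converse.

Condition \eqref{D} never holds for $p\ge2$. Our second contribution treats this range for contraction semigroups on Hilbert spaces. Theorem~\ref{thm:hilbert} gives a necessary and sufficient resolvent condition for the energy to be a storage function of the linear system underlying \eqref{sys}. For self-adjoint $A$ it reduces to the $X_{-1/2}$ hypothesis of \cite{DGHRT}, which is therefore necessary for that linear system. Theorem~\ref{thm:feedback} then treats the feedback $u=-y$ on Hilbert spaces.

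The idea behind the main theorem is that $S'(x(\cdot))$ is close to an adjoint orbit on every interval on which little energy is dissipated and little input is applied. To make this quantitative we use three known tools: Glaeser's inequality for nonnegative functions \cite{Gl}, Young's method of removing partition points \cite{Yo}, and the approximation by piecewise free solutions from \cite{KT,HHK}, which is related to the Christ--Kiselev lemma \cite{CK}.

Section~\ref{sec:setting} defines the output. Section~\ref{sec:banach} contains the results on Banach spaces and Section~\ref{sec:hilbert} those on Hilbert spaces. Examples follow in Section~\ref{sec:examples}.

\subsection*{Notation}
We write $\cL(X,Y)$ for the bounded operators, $X^*$ for the dual space, $p'$ for the conjugate exponent and $\Var$ for the total variation. The semigroup generated by $A$ is $(T(t))_{t\ge0}$. Its extension to the extrapolation space $X_{-1}$ is $(T_{-1}(t))_{t\ge0}$, with generator $A_{-1}$. Except in Subsection~\ref{ssec:resolvent}, complex spaces are regarded as real spaces, so that $\ip\cdot\cdot$ is the real part of the complex pairing. Constants $C$ may change from line to line.

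\section{Mild solutions and the co-located output}\label{sec:setting}

Throughout, $1<p<\infty$, the spaces $X,U_1$ are Banach spaces, and $Z,U_2$ are reflexive Banach spaces. The map $F\colon U_1\times X\to Z$ is bounded and bilinear, $B_1\in\cL(Z,X_{-1})$ and $B_2\in\cL(U_2,X_{-1})$. Put
\[
U=U_1\times U_2,\qquad V=Z\times U_2,\qquad B=[B_1\ \ B_2],\qquad \Gamma(x)u=(F(u_1,x),u_2).
\]
Then $\Gamma\colon X\to\cL(U,V)$ is Lipschitz, and \eqref{sys} is the linear system
\begin{equation}\label{lin}
\dot x=Ax+Bv,\qquad x(0)=x_0,
\end{equation}
with $v=\Gamma(x)u$. We assume that $B$ is \emph{$L^p$-admissible}: for $0\le s\le t\le t_e$ and $v\in L^p(s,t;V)$, the integral below lies in $X$ and
\begin{equation}\label{adm}
\Big\|\int_s^tT_{-1}(t-\tau)Bv(\tau)\dd\tau\Big\|\le K_{t_e}\|v\|_{L^p(s,t;V)}.
\end{equation}
Mild solutions are defined by the variation of constants formula. For $x_0\in X$ and $u\in L^p_\loc([0,\infty);U)$, system \eqref{sys} has a unique mild solution $x\in C([0,\infty);X)$; see \cite{HJS} and \cite[Lem.~1]{DGHRT}. The map $(x_0,u)\mapsto x\in C([0,t_e];X)$ is Lipschitz on bounded sets. To see this, split $[0,t_e]$ into intervals on which $K_{t_e}\|F\|\|u_1\|_{L^p}\le\frac12$ and absorb the bilinear term on each of them.

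To define the output we use the $\Lambda$-extension of Weiss \cite{We}. Fix $\gamma>0$ larger than the growth bound of the semigroup. For $\lambda\ge2\gamma$ and $\phi\in X^*$ let
\[
B_\lambda=\lambda(\lambda-A_{-1})^{-1}B\in\cL(V,X),\qquad
B_\Lambda^*\phi=\lim_{\lambda\to\infty}B_\lambda^*\phi,\qquad
\cN(\phi)=\sup_{\lambda\ge2\gamma}\|B_\lambda^*\phi\|.
\]
The domain $D(B_\Lambda^*)$ consists of those $\phi$ for which the limit exists in the norm of $V^*$. If $B$ is bounded, then $B_\Lambda^*\phi=B^*\phi$ on this domain. The function $\cN$ is a lower semicontinuous seminorm with values in $[0,\infty]$. The following lemma is essentially known, cf.~\cite{We,BE}.

\begin{lemma}\label{lem:orbit}
Let $\phi\in X^*$. Then $T(t)^*\phi\in D(B_\Lambda^*)$ for almost every $t\ge0$, and
\[
\|\cN(T(\cdot)^*\phi)\|_{L^{p'}(0,t_e)}\le C_{t_e}\|\phi\|.
\]
Moreover, for $s\le t$ and $v\in L^p(s,t;V)$,
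\begin{equation}\label{dual}
\Big\langle\phi,\int_s^tT_{-1}(t-\tau)Bv(\tau)\dd\tau\Big\rangle=\int_s^t\ip{B_\Lambda^*T(t-\tau)^*\phi}{v(\tau)}\dd\tau .
\end{equation}
\end{lemma}

\begin{proof}
Summing \eqref{adm} over unit intervals gives $\|\int_0^\infty T_{-1}(\tau)Bf(\tau)\dd\tau\|\le C\|e^{\gamma\cdot}f\|_{L^p}$. Since $V$ is reflexive, there is a $V^*$-valued function $\psi$ with $\|e^{-\gamma\cdot}\psi\|_{L^{p'}}\le C\|\phi\|$ and
\[
\Big\langle\phi,\int_0^\infty T_{-1}(\tau)Bf(\tau)\dd\tau\Big\rangle=\int_0^\infty\ip{\psi(\tau)}{f(\tau)}\dd\tau .
\]
The choice $f(\tau)=\lambda e^{-\lambda(\tau-t)}\mathbf 1_{\tau>t}\,a$, with $a\in V$, yields
\[
B_\lambda^*T(t)^*\phi=\int_0^\infty\lambda e^{-\lambda\tau}\psi(t+\tau)\dd\tau .
\]
This tends to $\psi(t)$ at every Lebesgue point of $\psi$, which proves the first claim and \eqref{dual}. For $\lambda\ge2\gamma$ its norm is at most $Ce^{\gamma t}$ times the Hardy--Littlewood maximal function of $e^{-\gamma\cdot}\|\psi\|$ at $t$. The maximal theorem gives the estimate.
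\end{proof}

We call $\zeta\colon(0,t_e]\to X^*$ a \emph{piecewise orbit with $m$ pieces} if $(0,t_e]$ is a disjoint union of $m$ intervals $(s,t]$ on each of which $\zeta(\tau)=T(t-\tau)^*\zeta(t)$. By Lemma~\ref{lem:orbit}, such a function lies in $D(B_\Lambda^*)$ almost everywhere, and
\begin{equation}\label{piece}
\|\cN(\zeta)\|_{L^{p'}(0,t_e)}\le C_{t_e}\,m^{1/p'}\sup_\tau\|\zeta(\tau)\|.
\end{equation}
The difference of piecewise orbits with $m$ and $\tilde m$ pieces is a piecewise orbit with at most $m+\tilde m$ pieces.

\section{Passivity on Banach spaces}\label{sec:banach}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$, normalized by $\omega(1)=1$. We put $\rho(\tau)=\tau\omega(\tau)$. A function $S\colon X\to\RR$ is \emph{of class $C^{1,\omega}$} if it is Fr\'echet differentiable and, on every ball, $\|S'(x)-S'(\tilde x)\|\le L\,\omega(\|x-\tilde x\|)$ with a constant $L$ depending on the ball.

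\begin{definition}
Let $S\colon X\to[0,\infty)$.
\begin{enumerate}[(i)]
\item $S$ is a \emph{Lyapunov function} if $S(T(t)x)\le S(x)$ for all $x\in X$ and $t\ge0$.
\item An \emph{output} assigns a function $y\in L^{p'}_\loc([0,\infty);U^*)$ to each pair $(x_0,u)$. System \eqref{sys} with this output is \emph{passive with storage function $S$} if all mild solutions satisfy
\begin{equation}\label{pass}
S(x(t_1))-S(x(t_0))\le\int_{t_0}^{t_1}\ip{y(t)}{u(t)}\dd t,\qquad 0\le t_0\le t_1<\infty .
\end{equation}
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:bv}
Inequality \eqref{pass} says that $S(x(t))-\int_0^t\ip yu$ is nonincreasing. Hence, if $S(x(\cdot))$ has unbounded variation on $[0,1]$ along one mild solution, then $S$ is not a storage function for \emph{any} output.
\end{remark}

\subsection{Lyapunov functions are storage functions}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, let $\omega$ be a modulus satisfying \eqref{D}, and let $S$ be a Lyapunov function of class $C^{1,\omega}$.
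\begin{enumerate}[\rm(i)]
\item Along every mild solution of \eqref{sys}, we have $S'(x(t))\in D(B_\Lambda^*)$ for almost every $t$. Thus the co-located output
\begin{equation}\label{out}
y(t)=\Gamma(x(t))^*B_\Lambda^*S'(x(t))
\end{equation}
is defined almost everywhere.
\item For every $t_e>0$, the map $(x_0,u)\mapsto y$ from $X\times L^p(0,t_e;U)$ to $L^{p'}(0,t_e;U^*)$ is bounded and uniformly continuous on bounded sets.
\item With this output, \eqref{sys} is passive with storage function $S$. If $S\circ T(t)=S$ for all $t\ge0$, then equality holds in \eqref{pass}.
\end{enumerate}
The same statements hold for \eqref{lin}, with input $v$ and output $B_\Lambda^*S'(x)$.
\end{theorem}

\begin{proof}
It suffices to treat \eqref{lin}. Indeed, $x$ and $v=\Gamma(x)u$ are Lipschitz functions of $(x_0,u)$ on bounded sets, and $\ip yu=\ip{B_\Lambda^*S'(x)}v$.

Fix $t_e,R>0$, and let $\|x_0\|\le R$ and $\|v\|_{L^p(0,t_e;V)}\le R$. All constants below are uniform over such data. All points at which $S$ is evaluated lie in a fixed ball. Write $z(t)=S'(x(t))$ and, for $0\le s\le t\le t_e$,
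\[
e(s,t)=x(t)-T(t-s)x(s),\qquad \nu(s,t)=\int_s^t\|v(\tau)\|^p\dd\tau .
\]
By \eqref{adm}, $\|e(s,t)\|\le C\nu(s,t)^{1/p}$.

\emph{Step 1: Scales.} For integers $n\ge1$, define $\sigma_n\in(0,1]$ by $\rho(\sigma_n)=1/n$, and put
\[
\delta_n=\omega(\sigma_n)=\frac1{n\sigma_n},\qquad \eta_n=n^{1/p'}\delta_n=\frac{n^{-1/p}}{\sigma_n}.
\]
Since $\sigma^{-1}=1+\int_\sigma^1\tau^{-2}\dd\tau$, condition \eqref{D} gives
\begin{equation}\label{eta}
\sum_{k\ge0}\eta_{2^k}\le C+\int_0^1\sum_{k:\,2^{-k}\le\rho(\tau)}2^{-k/p}\,\frac{\dd\tau}{\tau^2}\le C+C\int_0^1\frac{\rho(\tau)^{1/p}}{\tau^2}\dd\tau<\infty .
\end{equation}
The sequence $(\delta_n)$ is nonincreasing, so $\eta_n\le2\eta_{2^k}$ for $2^k\le n<2^{k+1}$. Hence $\eta_n\to0$ and $\sum_n\eta_n/n<\infty$. In particular $n^{-1/p}\le C\sigma_n$. By concavity of $\omega$, a bound $\nu(s,t)\le C/n$ therefore implies
\begin{equation}\label{small}
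\omega(\|e(s,t)\|)\le C\delta_n,\qquad \delta_n\|e(s,t)\|+\rho(\|e(s,t)\|)\le C\eta_n/n .
\end{equation}

\emph{Step 2: Dissipation controls the derivative.} For $0\le h\le t_e$ let $G_h=S-S\circ T(h)$. These functions are nonnegative and of class $C^{1,\omega}$, uniformly in $h$, and
\[
G_h'(\xi)=S'(\xi)-T(h)^*S'(T(h)\xi).
\]
For $\xi$ in a bounded set and $\|a\|=1$, Taylor's formula gives
\[
0\le G_h(\xi-\sigma_na)\le G_h(\xi)-\sigma_n\ip{G_h'(\xi)}a+C\rho(\sigma_n).
\]
Dividing by $\sigma_n$, we obtain
\begin{equation}\label{glaeser}
\|G_h'(\xi)\|\le\big(nG_h(\xi)+C\big)\delta_n\qquad\text{for all }n\ge1 .
\end{equation}

\emph{Step 3: The total dissipation is bounded.} Put $g(s,t)=G_{t-s}(x(s))\ge0$. This is the amount of storage that would be lost on $[s,t]$ if the input were switched off at time $s$. Let
\[
D_n=\sup\Big\{\sum_{i=1}^ng(t_{i-1},t_i):0\le t_0\le\dots\le t_n\le t_e\Big\}.
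\]
Clearly $D_n\le Cn$. We claim that $\sup_nD_n\le C$.

Take points $t_0\le\dots\le t_{n+1}$ whose sum is $Q>0$. By averaging, some $i\in\{1,\dots,n\}$ satisfies
\[
\frac{g(t_i,t_{i+1})}{Q}+\frac{\nu(t_{i-1},t_i)}{R^p}\le\frac2n .
\]
Put $h=t_{i+1}-t_i$ and $e=e(t_{i-1},t_i)$. The semigroup property gives
\[
g(t_{i-1},t_{i+1})=g(t_{i-1},t_i)+G_h(x(t_i)-e).
\]
Removing the point $t_i$ therefore lowers the sum by
\[
G_h(x(t_i))-G_h(x(t_i)-e)\le\|G_h'(x(t_i))\|\,\|e\|+C\rho(\|e\|)\le C(1+Q)\frac{\eta_n}n .
\]
Here we used \eqref{glaeser} with $nG_h(x(t_i))\le2Q$, and \eqref{small}. It follows that $(1+Q)(1-C\eta_n/n)\le1+D_n$. Hence, for all $n$ beyond a fixed index,
\[
1+D_{n+1}\le(1+2C\eta_n/n)(1+D_n).
\]
Since $\sum_n\eta_n/n<\infty$, the claim follows.

\emph{Step 4: Approximation by piecewise orbits.} The function $g+\nu$ is continuous and vanishes for $s=t$. For each $n$ we construct a partition of $(0,t_e]$ from right to left. Given a right endpoint $t>0$, let the left endpoint $s\ge0$ be minimal with
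\begin{equation}\label{stop}
g(\tau,t)+\nu(\tau,t)\le1/n\qquad\text{for all }\tau\in[s,t].
\end{equation}
Then $s<t$, and $g(s,t)+\nu(s,t)=1/n$ unless $s=0$. By Step~3, the construction reaches $0$ after at most $Cn$ steps.

On each interval $(s,t]$ of this partition, put $z_n(\tau)=T(t-\tau)^*z(t)$. With $h=t-\tau$ we have
\[
z(\tau)-z_n(\tau)=G_h'(x(\tau))+T(h)^*\big(S'(x(t)-e(\tau,t))-S'(x(t))\big).
\]
Thus \eqref{small}, \eqref{glaeser} and \eqref{stop} yield
\begin{equation}\label{unif}
\sup_{0<\tau\le t_e}\|z(\tau)-z_n(\tau)\|\le C\delta_n .
\end{equation}
So $z_{2n}-z_n$ is a piecewise orbit with at most $Cn$ pieces and norm at most $C\delta_n$. By \eqref{piece}, $\|\cN(z_{2n}-z_n)\|_{L^{p'}}\le C\eta_n$. Since $z_n\to z$ uniformly and $\cN$ is a lower semicontinuous seminorm, \eqref{eta} gives
\begin{equation}\label{tail}
\|\cN(z-z_{2^k})\|_{L^{p'}}\le C\sum_{l\ge k}\eta_{2^l}=:\varepsilon_k,\qquad \varepsilon_k\to0 .
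\end{equation}

\emph{Step 5: Proof of (i) and (ii).} We know that $z_{2^k}(t)\in D(B_\Lambda^*)$ almost everywhere. Hence, for almost every $t$ and all $k$,
\[
\limsup_{\lambda,\mu\to\infty}\|B_\lambda^*z(t)-B_\mu^*z(t)\|\le2\cN(z(t)-z_{2^k}(t)).
\]
By \eqref{tail} the left-hand side vanishes almost everywhere. This proves (i). The function $B_\Lambda^*z$ is measurable as an almost everywhere limit of continuous functions, and
\begin{equation}\label{conv}
\|B_\Lambda^*z-B_\Lambda^*z_{2^k}\|_{L^{p'}}\le\varepsilon_k .
\end{equation}
Taking $k=0$ and using \eqref{piece} gives $\|B_\Lambda^*z\|_{L^{p'}}\le C$. If $\tilde z$ belongs to a second set of data with the same bound $R$, then \eqref{piece}, \eqref{unif} and \eqref{conv} give
\[
\|B_\Lambda^*z-B_\Lambda^*\tilde z\|_{L^{p'}}\le2\varepsilon_k+C\eta_{2^k}+C2^{k/p'}\sup_t\|z(t)-\tilde z(t)\|
\]
for every $k$. Since $z\in C([0,t_e];X^*)$ depends uniformly continuously on the data, (ii) follows.

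\emph{Step 6: Proof of (iii).} Let $n=2^k$, and let $(s,t]$ be an interval of the $n$-th partition. By Taylor's formula at $x(t)$, \eqref{small} and \eqref{dual},
\begin{align*}
S(x(t))-S(x(s))+g(s,t)&=S(x(t))-S(x(t)-e(s,t))\\
&=\ip{z(t)}{e(s,t)}+O(\eta_n/n)=\int_s^t\ip{B_\Lambda^*z_n}{v}\dd\tau+O(\eta_n/n).
\end{align*}
Summing over the at most $Cn$ intervals and using $g\ge0$, we get
\[
S(x(t_e))-S(x_0)\le\int_0^{t_e}\ip{B_\Lambda^*z_n}v\dd\tau+O(\eta_n),
\]
with equality if $g=0$. Now let $k\to\infty$ and use \eqref{conv}. The output is a function of the current state, so restarting the solution at $t_0$ gives the claim on every interval $[t_0,t_1]$.
\end{proof}

\subsection{Sharpness of the integral condition}

\begin{theorem}\label{thm:sharp}
Let $1<p<\infty$, and let $\omega$ be a modulus violating \eqref{D}. Then there exist a Hilbert space $X$, a self-adjoint generator $A\le0$, an $L^p$-admissible $B\in\cL(\RR,X_{-1})$ and a Lyapunov function $S$ of class $C^{1,\omega}$ with $\|x\|^2\le S(x)\le C\|x\|^2$, such that $S(x(\cdot))$ has unbounded variation on $[0,1]$ along a mild solution of \eqref{lin} with bounded input. In particular, $S$ is not a storage function for any output.
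\end{theorem}

We use lacunary diagonal systems, which are a standard source of examples in admissibility theory; see \cite[Ex.~5.3.11]{TW} and \cite{MS}. Let $1<q\le2$, $\lambda_1\ge1$ and $\lambda_{j+1}\ge2\lambda_j$, and let $\bar x\in\ell^q$ have positive entries. On $\ell^q$ consider
\begin{equation}\label{diag}
\dot x_j=\lambda_j(\bar x_jv-x_j),\qquad x(0)=\bar x .
\end{equation}
Thus $A=\operatorname{diag}(-\lambda_j)$ and $B=-A_{-1}\bar x$, and $\bar x$ is the equilibrium for $v=1$. Let $x^N$ be the solution for $v(t)=1+\sin Nt$. Direct integration gives
\begin{equation}\label{dev}
|x_j^N(t)-\bar x_j|\le\bar x_j\min\{1,2\lambda_j/N\}.
\end{equation}

\begin{lemma}\label{lem:diag}
\begin{enumerate}[\rm(i)]
\item If $1<p\le q$ and $\bar x_j\le\lambda_j^{-1/p}$ for all $j$, then $B$ is $L^p$-admissible.
\item Let $\Psi\colon\ell^q\to\RR$ be continuous. Suppose that there are a constant $C$, numbers $c_K\to\infty$ and functions $f_K\in C^1([0,\infty))$ such that, for $N=4\lambda_K$ and all $t\ge0$,
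\[
|\Psi(x^N(t))-f_K(t)|\le C/N,\qquad|\dot f_K(t)-c_K\sin Nt|\le C .
\]
Then $\Psi(x(\cdot))$ has unbounded variation on $[0,1]$ for some input with $0\le v\le2$.
\item If $\lambda_j=2^j$ and $\bar x_j=2^{-j/q}$, then $B$ is $L^p$-admissible for all $p\ge q$, and $\|x(\cdot)\|^2$ has unbounded variation on $[0,1]$ for some input with $0\le v\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\kappa(\tau)=\tau^{1/p'}e^{-\tau}$. Then $\int_0^\infty\kappa(\tau)\tau^{-1}\dd\tau<\infty$, and $\sup_\tau\sum_j\kappa(\lambda_j\tau)<\infty$ by lacunarity. For $f\ge0$, H\"older's inequality gives
\[
\Big(\lambda_j^{1/p'}\int_0^\infty e^{-\lambda_j\tau}f(\tau)\dd\tau\Big)^p
=\Big(\int_0^\infty\kappa(\lambda_j\tau)\,\tau^{1/p}f(\tau)\frac{\dd\tau}\tau\Big)^p
\le C\int_0^\infty\kappa(\lambda_j\tau)f(\tau)^p\dd\tau .
\]
Sum over $j$ and use $\ell^p\subset\ell^q$.

(ii) On each half period of $\sin Nt$, the function $\Psi(x^N)$ changes by at least $(2c_K-(\pi+2)C)/N$. Hence its variation on any fixed interval $[0,2^{-n}]$ tends to infinity with $K$.

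Let $I_n=[2^{-n},2^{1-n}]$ and $v_n(t)=\mathbf 1_{I_n}(t)\sin N_n(t-2^{-n})$. Let $\xi^n$ be the response to $v_n$ from the zero state. By \eqref{dev} and dominated convergence, $\sup_t\|\xi^n(t)\|\to0$ as $N_n\to\infty$. We choose the frequencies $N_n$ and numbers $\epsilon_n>0$ inductively. First take $N_n$ such that
\[
\Var_{I_n}\Psi(\bar x+\xi^n)>n,\qquad\sup_t\|\xi^n(t)\|\le2^{-n}\epsilon_m\quad\text{for all }m<n .
\]
The first inequality is witnessed by finitely many times. We can therefore take $\epsilon_n$ such that it persists when $\xi^n$ is perturbed by at most $\epsilon_n$ in the supremum norm. For $v=1+\sum_nv_n$, causality gives $x=\bar x+\xi^n+\sum_{m>n}\xi^m$ on $I_n$. Thus $\Var_{I_n}\Psi(x)>n$ for every $n$.

(iii) Admissibility for $p=q$ follows from (i), and it implies admissibility for larger $p$. Write $x_j^N=\bar x_j(1+\theta_j)$, so that $\dot\theta_j=2^j(\sin Nt-\theta_j)$. For $N=2^{K+2}$, \eqref{dev} gives $|\theta_j|\le\min\{1,2^{j-K-1}\}$. Let $\Psi(x)=\|x\|^q$ and $f_K=\sum_{j\le K}2^{-j}(1+\theta_j)^q$. Then $|\Psi(x^N)-f_K|\le C/N$, and
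\[
\dot f_K=q\sum_{j\le K}(1+\theta_j)^{q-1}(\sin Nt-\theta_j)=qK\sin Nt+O(1).
\]
So (ii) applies. Since $v\ge0$, we have $\|x(t)\|\ge x_1(t)\ge e^{-2}\bar x_1$ on $[0,1]$. Hence $\|x\|^2$ has unbounded variation as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
A Lipschitz map has modulus of continuity $C\omega$ on bounded sets. For $p\ge2$ we can therefore use Lemma~\ref{lem:diag}(iii) with $q=2$ and $S=\|\cdot\|^2$. Let now $p<2$.

\emph{Step 1: Choice of scales.} Since \eqref{D} fails and $p<2$, the nonincreasing function $\omega(\tau)/\tau$ is unbounded near $0$. We use a discretization familiar from interpolation theory. Put $s_1=1$, and let $s_{k+1}$ be the largest number in $(0,s_k)$ with
\begin{equation}\label{disc}
\omega(s_{k+1})\le\tfrac12\omega(s_k),\qquad\frac{\omega(s_{k+1})}{s_{k+1}}\ge2\,\frac{\omega(s_k)}{s_k}.
\end{equation}
Then $s_{k+1}\le s_k/4$, and one of the two inequalities is an equality. Accordingly, either $\omega(\tau)\le2\omega(s_{k+1})$ on all of $[s_{k+1},s_k]$, or $\omega(\tau)\le2\tau\omega(s_k)/s_k$ on all of it. As $1<p<2$, both cases give
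\[
\int_{s_{k+1}}^{s_k}\frac{\rho(\tau)^{1/p}}{\tau^2}\dd\tau\le C\Big(\frac{\rho(s_k)^{1/p}}{s_k}+\frac{\rho(s_{k+1})^{1/p}}{s_{k+1}}\Big).
\]
Hence the numbers $a_k=\min\{1,\rho(s_k)^{1/p}/s_k\}$ satisfy $\sum_ka_k=\infty$.

Consider \eqref{diag} on $\ell^2$ with $\lambda_k=1/\rho(s_k)$ and $\bar x_k=a_ks_k$. We have $\lambda_1=1$, $\lambda_{k+1}\ge8\lambda_k$ and $\bar x_k\le\lambda_k^{-1/p}$. So $B$ is $L^p$-admissible by Lemma~\ref{lem:diag}(i). By \eqref{disc},
\begin{equation}\label{geom}
\sum_{j\le k}\lambda_js_j\le2\lambda_ks_k=\frac2{\omega(s_k)}.
\end{equation}

\emph{Step 2: A sum of bumps at $\bar x$.} Let $\chi\colon[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $P_k$ be the projection onto the first $k$ coordinates. Define
\[
\Psi_k(x)=\omega(s_k)(x_k-\bar x_k)\,\chi\big(\|P_k(x-\bar x)\|/s_k\big),\qquad\Psi^K=\sum_{k\le K}\Psi_k,\qquad\Psi=\sum_{k\ge1}\Psi_k .
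\]
Uniformly in $k$ and $x$, we have $|\Psi_k|\le2/\lambda_k$, $\|\Psi_k'\|\le C\omega(s_k)$ and $\|\Psi_k''\|\le C\omega(s_k)/s_k$. Thus $|\Psi^K|\le3$, and $\Psi$ is continuously differentiable. For $\delta=\|x-\tilde x\|$,
\[
\|\Psi'(x)-\Psi'(\tilde x)\|\le C\sum_{s_k\le\delta}\omega(s_k)+C\delta\sum_{s_k>\delta}\frac{\omega(s_k)}{s_k}\le C\omega(\delta),
\]
because both sums are dominated by geometric series, by \eqref{disc}. So $\Psi$ is of class $C^{1,\omega}$.

\emph{Step 3: Growth along the free flow.} Let $\dot\Psi_k(x)=-\sum_{j\le k}\lambda_jx_j\partial_j\Psi_k(x)$. Fix $x$ and $K$, and let $m\le K$ be the largest index with $\|P_m(x-\bar x)\|<2s_m$. If there is no such index, then $\dot\Psi_k(x)=0$ for all $k\le K$. Otherwise $\dot\Psi_k(x)=0$ for $m<k\le K$. For $j\le m$ we have $|x_j|\le3s_j$, so \eqref{geom} gives $|\dot\Psi_m(x)|\le C$. For $k<m$ the cutoff in $\Psi_k$ equals $1$ near $x$. Since $\bar x_k>0$, this gives
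\[
\dot\Psi_k(x)=-x_k/s_k\le2s_m/s_k\le2\cdot4^{k-m}.
\]
Hence $\sum_{k\le K}\dot\Psi_k(x)\le C_0$, with $C_0\ge0$ independent of $x$ and $K$.

Add an uncontrolled coordinate with $\dot\vartheta=-\vartheta$ and $\vartheta(0)=1$. On $X=\RR\oplus\ell^2$ put
\[
S(\vartheta,x)=\vartheta^2\big(C_0+4+\Psi(x)\big)+\|x\|^2 .
\]
With $\Psi^K$ in place of $\Psi$, the derivative of the first term along the free flow is at most $\vartheta^2(C_0-2(C_0+1))\le0$. Letting $K\to\infty$, we see that $S$ is a Lyapunov function. It is of class $C^{1,\omega}$ and satisfies the stated bounds.

\emph{Step 4: Unbounded variation.} Let $N=4\lambda_K$ and $\xi=x^N-\bar x$. For $k\le K$, \eqref{dev} and \eqref{geom} give $\|P_k\xi\|\le4\lambda_ks_k/N\le s_k$. Therefore $\Psi_k(x^N)=\omega(s_k)\xi_k$, and
\[
\frac{\mathrm d}{\mathrm dt}\Psi_k(x^N)=a_k\sin Nt-\frac{\xi_k}{s_k},\qquad\frac{|\xi_k|}{s_k}\le\frac{2\lambda_k}N .
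\]
Moreover, $|\Psi-\Psi^K|\le\sum_{k>K}2/\lambda_k\le C/N$. So Lemma~\ref{lem:diag}(ii) applies with $f_K=\Psi^K(x^N)$ and $c_K=\sum_{k\le K}a_k$. It gives a bounded input for which $\Psi(x(\cdot))$ has unbounded variation on $[0,1]$.

Since $p<2$, Theorem~\ref{thm:main} with the modulus $\tau\mapsto\tau$ shows that $\|x(\cdot)\|^2$ has bounded variation. As $\vartheta(t)=e^{-t}$, the variation of $S(\vartheta(\cdot),x(\cdot))$ is unbounded.
\end{proof}

\begin{remark}
In these examples $x_1$ is bounded away from zero on $[0,1]$. The same trajectories therefore occur in the purely bilinear system with $B_1=B$, $B_2=0$ and $F(u_1,x)=u_1x_1$, for the bounded input $u_1=v/x_1$.
\end{remark}

\subsection{The squared norm as a storage function}

For $r>1$, a Banach space is \emph{$r$-smooth} if $\|a+h\|+\|a-h\|\le2+C\|h\|^r$ whenever $\|a\|=1$ and $\|h\|\le1$. We use three standard facts, for $1<r\le2$. If $X$ is $r$-smooth, then the derivative of the norm is $(r-1)$-H\"older on the unit sphere \cite[Lem.~IV.5.1]{DGZ}. If $X$ is $r$-smooth, then so is $\ell^2(X)$. For $1<q<\infty$, the space $L^q$ is $\min\{q,2\}$-smooth. For the last two facts see \cite[Sec.~1.e]{LT}.

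Call $X$ \emph{$p$-passive} if every system \eqref{sys} on $X$ as in Section~\ref{sec:setting} with a contractive semigroup is passive, for some output, with storage function $\frac12\|\cdot\|^2$.

\begin{theorem}\label{thm:geo}
Let $1<p,q<\infty$.
\begin{enumerate}[\rm(i)]
\item If $X$ is $r$-smooth with $p<r\le2$, then $X$ and $\ell^2(X)$ are $p$-passive, with the co-located output \eqref{out}.
\item If $\ell^2(X)$ is $p$-passive, then $X$ is $p$-smooth.
\item $L^q(0,1)$ is $p$-passive if and only if $p<\min\{q,2\}$.
\end{enumerate}
In particular, $\ell^2(X)$ is $p$-passive for some $p>1$ if and only if $X$ is $r$-smooth for some $r>1$.
\end{theorem}

\begin{proof}
(i) By homogeneity, $\frac12\|\cdot\|^2$ is of class $C^{1,\omega}$ with $\omega(\tau)=\tau^{r-1}$. This modulus satisfies \eqref{D}, so Theorem~\ref{thm:main} applies.

(ii) Suppose that $X$ is not $p$-smooth. Choose $a_k,h_k$ with $\|a_k\|=1$, $0<\|h_k\|\le1$ and
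\[
\|a_k+h_k\|+\|a_k-h_k\|\ge2+16^k/\lambda_k,\qquad\lambda_k:=\|h_k\|^{-p}.
\]
Then $\lambda_k\ge16^k/2$. Write $\ell^2(X)$ as the $\ell^2$-sum of blocks $X\oplus_2X$, and let $J$ exchange the two entries of a block. On block $k$ put
\[
T(t)=\tfrac12(1+e^{-\lambda_kt})I+\tfrac12(1-e^{-\lambda_kt})J,\qquad(Bv)_k=2^{-k}\lambda_kv_k\,(h_k,-h_k),\quad v\in\ell^2 .
\]
This defines a contractive $C_0$-semigroup. By H\"older's inequality, block $k$ of the integral in \eqref{adm} has norm at most $2^{1-k}\|v\|_{L^p}$. So $B$ is $L^p$-admissible.

Let $n_k=\lfloor2^{-k}\lambda_k/\pi\rfloor\ge2^{-k}\lambda_k/(2\pi)$. The intervals $I_k=[2^{-k},2^{-k}+n_k\pi/\lambda_k]$ do not overlap. Put $\xi_k(t)=\mathbf 1_{I_k}(t)\sin\lambda_k(t-2^{-k})$ and $v_k=\xi_k+\dot\xi_k/\lambda_k$. The input $v$ is bounded, and the function with blocks $2^{-k}(a_k+\xi_kh_k,\,a_k-\xi_kh_k)$ is a mild solution. On $I_k$ only block $k$ moves. On each of the $n_k$ half periods, $\|x\|^2$ rises by at least $2\cdot4^{-k}16^k/\lambda_k$. Hence $\Var_{I_k}\|x\|^2\ge2^k/\pi$, and Remark~\ref{rem:bv} applies.

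(iii) Sufficiency follows from (i). Let $p\ge q_0:=\min\{q,2\}$. By Lemma~\ref{lem:diag}(iii), it is enough to find a contractive $C_0$-semigroup on $L^q(0,1)$ that acts as $\operatorname{diag}(e^{-2^jt})$ on an isometric copy of $\ell^{q_0}$.

For $q\le2$, take multiplication by $e^{-2^jt}$ on $(2^{-j},2^{1-j})$ and the closed span of the indicator functions of these intervals. For $q>2$, identify $L^q(0,1)$ isometrically with the $L^q$-space of a sequence $(g_j)$ of independent standard Gaussian variables. The Ornstein--Uhlenbeck semigroup with rate $2^j$ in the $j$-th variable is contractive and maps $g_j$ to $e^{-2^jt}g_j$. Finally, $\|\sum_jx_jg_j\|_{L^q}=\|g_1\|_{L^q}\|x\|_{\ell^2}$ for real coefficients.
\end{proof}

\section{Passivity and stabilization on Hilbert spaces}\label{sec:hilbert}

In this section all spaces are Hilbert spaces, the semigroup is contractive, and $S=\frac12\|\cdot\|^2$. For $p<2$, Theorem~\ref{thm:main} gives passivity without further assumptions. For $p\ge2$, the answer depends on the system.

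\subsection{A resolvent criterion for $p\ge2$}\label{ssec:resolvent}

Let $X$ and $V$ be complex. Put $H(s)=(s-A_{-1})^{-1}B\in\cL(V,X)$ for $\Re s>0$, and $H_1=H(1)$.

\begin{theorem}\label{thm:hilbert}
Let $A$ generate a contractive semigroup, and let $B$ be $L^p$-admissible with $2\le p<\infty$. The following are equivalent for the linear system \eqref{lin}.
\begin{enumerate}[\rm(i)]
\item For all $x_0\in X$ and $v\in L^p(0,1;V)$, the function $\|x(\cdot)\|^2$ has bounded variation on $[0,1]$.
\item $\sup_{\Re s=1}\|s\,H_1^*H(s)\|<\infty$.
\item $B$ is $L^2$-admissible. For all $x_0\in X$ and $v\in L^2_\loc([0,\infty);V)$ we have $H_1^*x\in W^{1,2}_\loc([0,\infty);V)$, and the output
\begin{equation}\label{w}
w=\tfrac{\mathrm d}{\mathrm dt}H_1^*x+H_1^*(x-H_1v)
\end{equation}
satisfies $\|w\|_{L^2(0,t_e)}\le C_{t_e}(\|x_0\|+\|v\|_{L^2(0,t_e)})$ and
\begin{equation}\label{hpass}
\tfrac12\|x(t_1)\|^2-\tfrac12\|x(t_0)\|^2\le\Re\int_{t_0}^{t_1}\ip wv\dd t,\qquad0\le t_0\le t_1 .
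\end{equation}
\end{enumerate}
In particular, $S$ is a storage function of \eqref{lin} for some output if and only if {\rm(ii)} holds. In that case \eqref{sys} is passive with the output $y=\Gamma(x)^*w$.
\end{theorem}

Once the output \eqref{w} has been found, the estimate in (iii) is an instance of Staffans' theorem that an impedance passive system is well-posed if its transfer function is bounded on a vertical line \cite{St}. We include the short argument.

\begin{proof}
(i)$\Rightarrow$(ii). For $d=(x_0,v)\in X\times L^p(0,1;V)$, let $x_d$ be the solution. The function $d\mapsto\Var_{[0,1]}\|x_d\|^2$ is finite and lower semicontinuous. By Baire's theorem it is bounded on some ball, and by the parallelogram identity it is bounded on a ball around $0$. Polarization and scaling give
\[
\Var_{[0,1]}\ip{x_d}{x_{\tilde d}}\le C\|d\|\,\|\tilde d\|.
\]
For $\Re s=1$ and $a\in V$, the function $e^{st}H(s)a$ is the solution with data $(H(s)a,e^{s\cdot}a)$. These data have norm at most $C\|a\|$, because admissibility implies that $H$ is bounded on the line $\Re s=1$. The inner product of this solution with the solution $e^tH_1\tilde a$ is $e^{(s+1)t}\ip{H_1^*H(s)a}{\tilde a}$. Its variation is at least $|s|\,|\ip{H_1^*H(s)a}{\tilde a}|$, which proves (ii).

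(ii)$\Rightarrow$(iii). Let first $x_0\in D(A)$ and $v\in C_c^\infty((0,t_e);V)$. Then $\xi=x-H_1v$ is a classical solution of $\dot\xi=A\xi+H_1(v-\dot v)$. We have $\dot x=A\xi+H_1v$ and $w=H_1^*(\dot x+\xi)$. Therefore
\[
\Re\ip{\dot x}x=\Re\ip{\dot x}{\xi}+\Re\ip{\dot x}{H_1v}=\Re\ip{A\xi}\xi+\Re\ip wv\le\Re\ip wv ,
\]
so \eqref{hpass} holds for such data.

If $x_0=0$, the Laplace transforms satisfy $\hat w(s)=\big((s+1)H_1^*H(s)-H_1^*H_1\big)\hat v(s)$. By (ii) and Plancherel's theorem on $\Re s=1$, there is $c=c(t_e)>0$ with $\|w\|_{L^2(0,t_e)}\le c\|v\|_{L^2}$. Then \eqref{hpass} gives $\|x(t_e)\|^2\le2c\|v\|_{L^2}^2$, so $B$ is $L^2$-admissible.

Let $w^0$ be the output for the data $(x_0,0)$. By \eqref{hpass} and linearity,
\[
0\le\tfrac12\|x_0\|^2+\Re\ip{w^0}v_{L^2(0,t_e)}+c\|v\|_{L^2}^2 .
\]
Letting $v\to-w^0/(2c)$ in $L^2(0,t_e;V)$ gives $\|w^0\|_{L^2(0,t_e)}^2\le2c\|x_0\|^2$. All claims of (iii) now extend to general data by density.

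(iii)$\Rightarrow$(i) and the final statements follow from Remark~\ref{rem:bv} and the substitution $v=\Gamma(x)u$.
\end{proof}

For self-adjoint $A\le0$, let $X_{-1/2}$ be the completion of $X$ in the norm $\|(1-A)^{-1/2}\cdot\|$. The ``if'' part of the next statement is \cite[Thm.~3]{DGHRT}.

\begin{corollary}
Let $A\le0$ be self-adjoint, and let $B$ be $L^p$-admissible with $2\le p<\infty$. Then $\frac12\|\cdot\|^2$ is a storage function of \eqref{lin} for some output if and only if $B\in\cL(V,X_{-1/2})$.
\end{corollary}

\begin{proof}
We have $B\in\cL(V,X_{-1/2})$ if and only if $E=(1-A)^{1/2}H_1\in\cL(V,X)$. In that case $sH_1^*H(s)=E^*s(s-A)^{-1}E$ is bounded on $\Re s=1$. Conversely, let $m_a$ be the spectral measure of $-A$ at the vector $H_1a$. Then
\[
\Re\ip{sH_1^*H(s)a}a=\int_{[0,\infty)}(1+\mu)\,\Re\frac s{s+\mu}\dd m_a(\mu).
\]
On $\Re s=1$, the factor $\Re\frac s{s+\mu}$ is nonnegative and tends to $1$ as $|s|\to\infty$. So condition (ii) and Fatou's lemma give $\int(1+\mu)\dd m_a\le C\|a\|^2$. Thus $E$ is bounded.
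\end{proof}

\subsection{Negative output feedback}

We return to real inner products and assume one of the following.
\begin{enumerate}[(H1)]
\item $B$ is $L^p$-admissible for some $p\in(1,2)$, and $w=B_\Lambda^*x$.
\item The conditions of Theorem~\ref{thm:hilbert} hold, and $w$ is given by \eqref{w}.
\end{enumerate}
In both cases $B$ is $L^2$-admissible, \eqref{hpass} holds, and $(x_0,v)\mapsto w$ is linear, causal, time-invariant and bounded from $X\times L^2(0,t_e;V)$ to $L^2(0,t_e;V)$. We write $w=w^0+\mathcal Gv$, where $w^0$ is the response to $(x_0,0)$. By \eqref{hpass}, $\mathcal G$ is accretive on every $L^2(0,t;V)$.

The output of \eqref{sys} is $y=\Gamma(x)^*w$. Let $y^0$ be this output for $u=0$, and put
\[
d_\tau(x_0)=\|x_0\|^2-\|T(\tau)x_0\|^2+\int_0^\tau\|y^0(t)\|^2\dd t .
\]

\begin{theorem}\label{thm:feedback}
Assume {\rm(H1)} or {\rm(H2)}. For every $x_0\in X$ there is a unique $u\in L^2_\loc([0,\infty);U)$ for which the output of \eqref{sys} satisfies $u=-y$. For the resulting solutions, the following are equivalent.
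\begin{enumerate}[\rm(i)]
\item $\sup_{\|x_0\|\le1}\|x(t)\|\to0$ as $t\to\infty$.
\item $\inf_{\|x_0\|=1}d_\tau(x_0)>0$ for some $\tau>0$.
\item For every $R>0$ there is $C_R$ such that $\|x(t)\|\le C_R(1+t)^{-1/2}$ for $\|x_0\|\le R$ and $t\ge0$.
\end{enumerate}
\end{theorem}

For bounded $B_1$ and $B_2=0$, this is the feedback of Ball and Slemrod \cite{BS}. In that case the rate $t^{-1/2}$ under an observability inequality is due to \cite{Be,Ou}. The comparison of free and damped solutions in the proof follows the idea of \cite{Ha}.

\begin{proof}
\emph{Step 1: Existence and uniqueness.} Let $t_e\le1$ and $\xi\in C([0,t_e];X)$, and let $\Gamma_\xi$ denote multiplication by $\Gamma(\xi(\cdot))$. By accretivity, $I+\Gamma_\xi^*\mathcal G\Gamma_\xi$ has an inverse of norm at most $1$ on $L^2(0,t_e;U)$. The equation $u=-\Gamma_\xi^*(w^0+\mathcal G\Gamma_\xi u)$ therefore has a unique solution, and
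\[
v_\xi:=\Gamma_\xi u=-\Gamma_\xi(I+\Gamma_\xi^*\mathcal G\Gamma_\xi)^{-1}\Gamma_\xi^*w^0 .
\]
On the ball $\|\xi\|_\infty\le\|x_0\|+1$, the map $\xi\mapsto v_\xi\in L^2$ has bound and Lipschitz constant at most $C\|w^0\|_{L^2(0,t_e)}$, with $C$ independent of $t_e$. For small $t_e$, the map sending $\xi$ to the solution of \eqref{lin} with input $v_\xi$ is thus a contraction of this ball. Its fixed point is a local closed-loop solution.

By \eqref{hpass}, every closed-loop solution satisfies
\begin{equation}\label{cl}
\|x(t)\|^2+2\int_0^t\|u\|^2\dd s\le\|x_0\|^2 .
\end{equation}
So it stays in the ball, which gives uniqueness. If the maximal interval of existence were finite, then \eqref{cl} would give $v\in L^2$ on it. By admissibility, $x$ would have a limit at its endpoint, and the solution could be continued.

\emph{Step 2: Comparison with the free system.} Fix $\tau,R>0$, and let $\|x_0\|\le R$. We claim that the closed-loop loss $L=\|x_0\|^2-\|x(\tau)\|^2$ satisfies
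\begin{equation}\label{comp}
C^{-1}d_\tau(x_0)\le L\le C\,d_\tau(x_0),\qquad C=C(\tau,R).
\end{equation}
Put $m(t)=\int_0^t\|u\|^2\dd s$. Then $\|v\|_{L^2(0,t)}^2+\|x(t)-T(t)x_0\|^2\le Cm(t)$ for $t\le\tau$. From
\[
-u-y^0=\Gamma(x)^*\mathcal Gv+\big(\Gamma(x)-\Gamma(T(\cdot)x_0)\big)^*w^0
\]
we get $\|y^0\|^2_{L^2(0,\tau)}\le Cm(\tau)$. Conversely, accretivity gives $m(t)=-\int_0^t\ip wv\le-\int_0^t\ip{\Gamma(x)^*w^0}u$. Hence
\[
m(t)\le\int_0^t\|\Gamma(x)^*w^0\|^2\dd s\le2\|y^0\|^2_{L^2(0,\tau)}+C\int_0^t\|w^0(s)\|^2m(s)\dd s .
\]
Gronwall's lemma yields $m(\tau)\le C\|y^0\|^2_{L^2(0,\tau)}$.

For arbitrary data of \eqref{lin}, the quadratic form
\[
\Delta(x_0,v)=\|x_0\|^2-\|x(\tau)\|^2+2\int_0^\tau\ip wv\dd t
\]
is bounded and nonnegative. Its square root is thus a seminorm. For the closed-loop input this gives
\[
|\Delta(x_0,v)^{1/2}-\Delta(x_0,0)^{1/2}|\le\Delta(0,v)^{1/2}\le Cm(\tau)^{1/2}.
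\]
Since $L=\Delta(x_0,v)+2m(\tau)$ and $d_\tau(x_0)=\Delta(x_0,0)+\|y^0\|_{L^2(0,\tau)}^2$, the claim \eqref{comp} follows.

\emph{Step 3: The equivalences.} If (i) holds, choose $\tau$ such that $L\ge\frac12$ for all $\|x_0\|=1$. Then \eqref{comp} gives (ii).

Assume (ii). The two components of $y^0$ are homogeneous in $x_0$ of degrees two and one. Hence $d_\tau(x_0)\ge c\min\{\|x_0\|^2,\|x_0\|^4\}$ for some $c>0$. By \eqref{comp}, the numbers $E_n=\|x(n\tau)\|^2\le R^2$ satisfy $E_{n+1}\le E_n-c_RE_n^2$ with $c_R>0$. Therefore $E_n\le1/(c_Rn)$. Since $\|x(\cdot)\|$ is nonincreasing, (iii) follows. Clearly (iii) implies (i).
\end{proof}

\section{Verification of passivity for two examples}\label{sec:examples}

\subsection{Schr\"odinger equation with unbounded control potentials}
On $X=L^2(\RR;\CC)$ consider
\[
\mathrm i\partial_t\psi=\Big(-\partial_\xi^2+W_0+\sum_{j=1}^m\tilde u_j(t)W_j\Big)\psi
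\]
with real controls. Let $W_0\in L^\infty$ with $\Im W_0\le0$, and let $W_j\in L^2+L^\infty$ for $j\ge1$. In \cite{DGHRT} the control potentials are bounded. The operator $A=\mathrm i\partial_\xi^2-\mathrm iW_0$ generates a contractive semigroup and is in general not normal.

Take $Z=X^m$, $F(u_1,\psi)=(\tilde u_j\psi)_j$, $B_1(\psi_j)_j=-\mathrm i\sum_jW_j\psi_j$ and $B_2=0$. Then $B_1$ maps into $L^1+L^2$. The Strichartz estimate
\[
\Big\|\int_0^te^{\mathrm i(t-s)\partial_\xi^2}f(s)\dd s\Big\|_{L^2}\le C\|f\|_{L^{4/3}(0,t;L^1)},
\]
see \cite[Thm.~2.3.3]{Ca}, shows that $B_1$ is $L^{4/3}$-admissible for $W_0=0$. By Duhamel's formula, the bounded perturbation $W_0$ preserves this property. Theorem~\ref{thm:main} gives passivity for all controls in $L^{4/3}_\loc$, with storage function $\frac12\|\psi\|^2$ and outputs
\[
y_j=\int_\RR\Im W_j\,|\psi|^2\dd\xi\in L^4_\loc([0,\infty)).
\]
By Theorem~\ref{thm:feedback}, the feedback $\tilde u_j=-y_j$ yields a unique global solution for every initial state.

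\subsection{A heating pipe without diffusion in $L^q$}
Let $1<s<q\le2$. On $X=L^q(0,\ell)$ consider
\[
\partial_t\theta=-\partial_\xi\theta-u_1(t)\alpha(\xi)\theta+b(\xi)u_2(t),\qquad\theta(t,0)=0,
\]
with a controlled heat loss, $\alpha\in L^\infty(0,\ell)$, and a possibly singular heating profile $b\in L^s(0,\ell)$. The semigroup is the right shift, which is contractive and not analytic. The operator $B_1$ is bounded, and the input map of $B_2=b$ is a convolution with $b$. By Young's inequality, $B_2$ is $L^p$-admissible for $\frac1p=1+\frac1q-\frac1s$. This exponent satisfies $1<p<q$.

The Lyapunov function $S(\theta)=\frac1q\|\theta\|_{L^q}^q$ has the $(q-1)$-H\"older derivative $|\theta|^{q-2}\theta$. By Theorem~\ref{thm:main}, the system is passive with storage function $S$ and outputs
\[
y_1=-\int_0^\ell\alpha|\theta|^q\dd\xi,\qquad y_2=\lim_{\lambda\to\infty}\int_0^\ell b_\lambda\,|\theta|^{q-2}\theta\dd\xi,\qquad b_\lambda(\xi)=\int_0^\xi\lambda e^{-\lambda(\xi-\sigma)}b(\sigma)\dd\sigma .
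\]
For a general state, $b|\theta|^{q-2}\theta$ need not be integrable. Nevertheless, along every mild solution the limit exists for almost every time and defines a function in $L^{p'}_\loc([0,\infty))$.

\section{Conclusion}

For bilinear systems with $L^p$-admissible control operators on reflexive input spaces, condition \eqref{D} is exactly what is needed for all Lyapunov functions of class $C^{1,\omega}$ to be storage functions. For the squared norm, the range of $p$ is governed by the smoothness of the state space. On Hilbert spaces, a resolvent condition settles the range $p\ge2$ for the underlying linear system, and an observability inequality characterizes uniform stabilization by negative output feedback.

The counterexamples concern a prescribed function $S$ and do not exclude other storage functions. Two questions remain open outside Hilbert spaces: a criterion for an individual system when \eqref{D} fails, and the solvability of the closed loop.

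\end{document}
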